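# Optimal Dictionaries for Classification by Sparse Neural Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— The smallest $l_1$-norm of output weights needed to compute a random binary classifier on $m$ points is studied. For product distributions, Kůrková and Sanguineti bounded it from below in terms of the size $k$ of the dictionary and the largest mean correlation $\mu$ of its units with the classifier. The best possible bound in these terms is determined here, up to a factor that tends to one as $k/m$ and $\mu$ grow, uniformly over all product distributions. When large, it is asymptotic to the maximum of $(m-v)/\mu$ and $\sqrt{v/(2\ln(k/(1+v)))}$, where $v$ is the sum of the variances of the labels. For strongly biased distributions, it is attained by dictionaries built from Reed–Solomon codes. The variance bound is extended to dependent labels and to classification with a margin.**

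***Index Terms*— Binary classification, optimal dictionaries, Reed–Solomon codes, relative entropy, variational norms.**

## I. Introduction

A network with a linear output combines functions from a dictionary $G$. The least $l_1$-norm of output weights with which it can compute $f$ is the $G$-variation $\|f\|_G$. When this norm is large, the network needs many units or large weights. It is therefore natural to ask how far prior knowledge of the tasks can reduce it.

Kůrková and Sanguineti [1] modeled such knowledge by drawing the labels of $m$ points independently, with arbitrary probabilities. Their main result [1, Th. 5.3] concerns dictionaries of $k$ binary-valued units whose mean correlations with $f$ are at most $\mu$ in absolute value. It gives, for $\lambda>0$,

$$\Pr\left(\|f\|_G\ge\frac{m}{\mu+m\lambda}\right)\ge1-2ke^{-m\lambda^2/2}.\tag{1}$$

(We include the factor 2 required by the two-sided Hoeffding inequality.) The same authors studied uniform labels in [2], correlations of dependent labels in [3], and approximation errors of deep networks in [4], [5]. These works combine concentration inequalities with union bounds. The estimate (1) is at most a constant as soon as one unit has mean correlation proportional to $m$, and it is not accompanied by dictionaries attaining it.

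Sharper results are known in symmetric settings. Volume estimates for polytopes with $k$ vertices involve $\ln(k/m)$ in place of $\ln k$ [6], [7], and so do the bodies contained in random sign polytopes [8], [9]. Relative entropy describes such polytopes when they have exponentially many vertices [10]. For Gaussian dictionaries and Gaussian labels of variance $\sigma^2$, the $l_1$-cost $\sqrt{\sigma^2m/(2\ln(k/m))}$ appears in [11]. These results do not identify the best dictionary for a nonuniform distribution, nor the role of $\mu$.

Here we determine the optimal form of (1), including the leading constant, for all product distributions (Theorem 6.1). Correlation and dictionary size impose two separate lower bounds, and their maximum is attainable. The second bound persists however well the dictionary is correlated with the tasks. It compares $k$ with the total variance $v$ of the labels, which can be much smaller than $m$, even though all $m$ labels must be reproduced exactly.

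The lower bounds combine likelihood ratios with Maurey's sampling argument [12], which was applied to margins in [13]. The construction uses a change of measure as in [10], importance sampling as in [14], the Reed–Solomon incidence matrices of [15], [16], and spectral sparsification [17].

Section II fixes notation, and Section III defines the critical value of the variation. Section IV contains the lower bounds and Section V the matching construction. Section VI states the main theorem and compares it with (1). Sections VII and VIII give conclusions and open questions.

## II. Preliminaries

We identify functions on $X=\{x_1,\dots,x_m\}$ with vectors in $\mathbb R^m$ and write $\mathcal B(X)=\{-1,1\}^m$. The Euclidean norm is $\|\cdot\|$, and $\mathbf 1$ is the all-ones vector. For a finite dictionary $G$,

$$\|f\|_G:=\min\Big\{\sum_{g\in G}|w_g|\ \Big|\ f=\sum_{g\in G}w_gg\Big\},$$

with the value $\infty$ outside $\operatorname{span}G$. Thus $\|f\|_G\le t$ means $f\in t\operatorname{conv}(G\cup-G)$. If $G\subset[-1,1]^m$ and $f\in\mathcal B(X)$, then $\|f\|_G\ge1$. The cost of *classification with unit margin* is

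$$\nu_G(f):=\inf\{\|h\|_G\mid f_ih_i\ge1\text{ for all }i\}\le\|f\|_G.$$

For $z\in(-1,1)^q$, let $P_z$ be the product distribution on $\{-1,1\}^q$ with mean $z$. The relative entropy of $P_z$ with respect to $P_c$ is

$$\mathrm{KL}(z,c)=\sum_j\Big(\frac{1+z_j}2\ln\frac{1+z_j}{1+c_j}+\frac{1-z_j}2\ln\frac{1-z_j}{1-c_j}\Big).$$

The $j$th summand has second derivative $1/(1-z_j^2)$ in $z_j$. So $\mathrm{KL}$ is convex in $z$, and if $\|z\|_\infty,\|c\|_\infty\le s<1$, Taylor's formula gives

$$\frac{\|z-c\|^2}2\le\mathrm{KL}(z,c)\le\frac{\|z-c\|^2}{2(1-s^2)}.\tag{2}$$

We use two standard estimates [18]. Hoeffding's lemma states that $Ee^{s(Y-EY)}\le e^{s^2b^2/2}$ when $|Y|\le b$. The Chernoff bound states that a sum $Y$ of independent variables with values in $[0,b]$ satisfies, for $0<\delta<1$,

$$\Pr(Y<(1-\delta)EY)\le e^{-\delta^2EY/(2b)}.\tag{3}$$

## III. Critical Variation

This section introduces the quantity that replaces the threshold in (1).

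Unless stated otherwise, the labels $f_i$ are independent and $\Pr(f_i=1)=p_i\in[0,1]$. We put

$$a_i:=2p_i-1,\qquad\xi:=f-a,\qquad\sigma_i^2:=1-a_i^2,\qquad v:=\sum_i\sigma_i^2=m-\|a\|^2.$$

Direct calculation gives

$$f_i\xi_i=|\xi_i|\le2,\qquad E|\xi_i|=E\xi_i^2=\sigma_i^2,\qquad\xi_i^2=\sigma_i^2-2a_i\xi_i.\tag{4}$$

The correlation parameter of [1] is $\mu_G(p)=\max_{g\in G}|\langle a,g\rangle|$. For $\mu>0$, let $\mathcal G(k,\mu)$ be the family of dictionaries $G\subset\mathcal B(X)$ with $\operatorname{card}G\le k$ and $\mu_G(p)\le\mu$.

For $t\ge1$, define the continuous nonincreasing function

$$I_a(t):=\sum_{r=1}^\infty\frac{\sum_i(1-a_i^{2r})}{2r(2r-1)\,t^{2r}}.\tag{5}$$

For $k>1+v$, set

$$L:=\ln\frac k{1+v},\qquad T:=\min\{t\ge1\mid I_a(t)\le L\},\qquad\tau:=\max\Big\{\frac{m-v}\mu,\,T\Big\}.\tag{6}$$

We call $\tau$ the *critical variation*. Note that $k\ge Cm$ implies $L\ge\ln(C/2)$.

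*Proposition 3.1:* The following hold.

1) For $t>1$, $\mathrm{KL}(f/t,a/t)$ has mean $I_a(t)$ and is a sum of independent variables with values in $[0,2/(t^2-1)]$.
2) For $t,\lambda\ge1$, we have $I_a(\lambda t)\le I_a(t)/\lambda^2$ and $I_a(t)\ge v/(2t^2)$. For $t>1$, also $I_a(t)\le v/(2(t^2-1))$.
3) $v/(2L)\le T^2\le1+v/(2L)$.

*Proof:* Let $J(s):=\mathrm{KL}(s,0)=\sum_{r\ge1}s^{2r}/(2r(2r-1))$. For scalars, $\mathrm{KL}(s,c)=J(s)-J(c)-J'(c)(s-c)$. Hence the $i$th summand in 1) has mean $J(1/t)-J(a_i/t)$, and its range follows from (2). Item 2) follows from (5) and $0\le1-a_i^{2r}\le r\sigma_i^2$. It implies 3). □

By 1), $I_a(t)$ is the mutual information between $f$ and a copy of $f$ whose labels are flipped independently with probability $(1-1/t)/2$.

## IV. Probabilistic Bounds

We now show that no dictionary does substantially better than $\tau$. The first estimate treats normalized output weights as a probability distribution on units.

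*Proposition 4.1:* Let $G\subset\mathcal B(X)$ have at most $k$ elements. For $t>1$ and $r>0$,

$$\Pr\big(\|f\|_G\le t\ \text{ and }\ \mathrm{KL}(f/t,a/t)\ge r\big)\le2ke^{-r}.$$

*Proof:* For each $g\in G\cup-G$, the positive variable

$$\Lambda_g(f):=\prod_i\frac{1+f_ig_i/t}{1+a_ig_i/t}$$

has mean one. Fix $f$ with $\|f\|_G\le t$. Some random element $g$ of $G\cup-G$ has mean $f/t$. This determines the distribution of each $g_i$, so $E_g\ln\Lambda_g(f)=\mathrm{KL}(f/t,a/t)$. On the stated event, therefore, $\Lambda_g(f)\ge e^r$ for some $g$. Markov's inequality and the union bound finish the proof. □

Proposition 4.1 contains (1) for all values of the parameters. Let $t=m/(\mu+m\lambda)$; the case $t\le1$ is trivial. If $\|f\|_G\le t$, then

$$\sqrt m\,\|f-a\|\ge m-\langle f,a\rangle\ge m-t\mu=tm\lambda,$$

and (2) gives $\mathrm{KL}(f/t,a/t)\ge m\lambda^2/2$.

Sampling many units at once replaces $\ln k$ by $L$, and it does not require independence. For an arbitrary distribution on $\mathcal B(X)$, let

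$$V(f):=\sum_i\operatorname{Var}(f_i\mid f_1,\dots,f_{i-1}).$$

For product distributions, $V(f)=v$.

*Theorem 4.2:* For every $\varepsilon\in(0,1/2]$, there is $L_0$ with the following property. Let $f$ have any distribution on $\mathcal B(X)$, and let $G\subset[-1,1]^m$ have at most $k$ elements. Let $v>0$ be any number such that

$$L:=\ln\frac k{1+v}\ge L_0,\qquad t:=(1-\varepsilon)\sqrt{\frac v{2L}}\ge\frac4{\sqrt\varepsilon}.$$

Then

$$\Pr\big(\nu_G(f)\le t\ \text{ and }\ V(f)\ge v\big)\le2e^{-\varepsilon^2v/512}.$$

*Proof:* In this proof, $a_i:=E(f_i\mid f_1,\dots,f_{i-1})$, $\xi_i:=f_i-a_i$, and $\sigma_i^2:=1-a_i^2$. Then (4) holds with conditional expectations. Let $\xi_i'$ have the conditional distribution of $\xi_i$, and put $\psi_i(s):=\ln E'e^{s\xi_i'}$, where $E'$ averages over $\xi_i'$ only. For each fixed $\theta\in\mathbb R^m$, successive conditioning shows that

$$S_\theta(f):=\sum_i\big(\theta_i\xi_i-\psi_i(\theta_i)\big)\quad\text{satisfies}\quad Ee^{S_\theta(f)}=1.\tag{7}$$

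Similarly, $e^{-x}\le1-x+x^2/2$ for $x\ge0$ yields $E\exp(-\delta\|\xi\|_1+(\delta-\delta^2/2)V(f))\le1$ for $\delta>0$. With $\delta=\varepsilon/4$, Markov's inequality gives

$$\Pr\big(\|\xi\|_1<(1-\varepsilon/4)V(f)\text{ and }V(f)\ge v\big)\le e^{-\varepsilon^2v/32}.\tag{8}$$

Let $n:=\lfloor\varepsilon t^2/16\rfloor\ge1$ and $\eta:=n/t^2\le\varepsilon/16$. Then $n\ge\varepsilon t^2/32\ge\varepsilon v/(256L)$.

Fix $f$ belonging to the event of the theorem but not to the event in (8). Choose $h$ with $\|h\|_G\le t$ and $f_ih_i\ge1$ for all $i$. Draw independent $g^1,\dots,g^n\in G\cup-G$ with mean $h/t$, and put $\theta:=t^{-1}\sum_lg^l$. Hoeffding's lemma gives $E_\theta e^{s\theta_i}\le e^{\eta h_is+\eta s^2/2}$. By Jensen's inequality and (4),

$$E_\theta\psi_i(\theta_i)\le\ln E'e^{\eta h_i\xi_i'+\eta(\xi_i')^2/2}=\frac{\eta\sigma_i^2}2+\psi_i(\eta(h_i-a_i)).$$

Since $-1-a_i\le\psi_i'\le1-a_i$, the expression $\eta h_i\xi_i-\psi_i(\eta(h_i-a_i))$ is nondecreasing in $f_ih_i$. It is thus at least its value at $h_i=f_i$, which is $\eta|\xi_i|-\psi_i(\eta\xi_i)$. As $|\eta\xi_i\xi_i'|\le1$ and $e^x\le1+x+x^2$ for $x\le1$, we have $\psi_i(\eta\xi_i)\le4\eta^2\sigma_i^2$. Hence

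$$E_\theta S_\theta(f)\ge\eta\|\xi\|_1-\Big(\frac\eta2+4\eta^2\Big)V(f)\ge\frac{(1-\varepsilon)\eta v}2=\frac{nL}{1-\varepsilon}.$$

So $S_\theta(f)\ge(1+\varepsilon)nL$ for some $\theta$ such that $t\theta$ is a sum of $n$ elements of $G\cup-G$. For large $L_0$, we have $n\le v\le k$, and the number of such vectors is at most

$$\binom{2k+n-1}n\le\Big(\frac{3ek}n\Big)^n\le\Big(3e\Big(1+\frac{256L}\varepsilon\Big)e^L\Big)^n\le e^{(1+\varepsilon/2)nL}.$$

By (7) and the union bound, the functions $f$ under consideration have total probability at most $e^{-\varepsilon nL/2}\le e^{-\varepsilon^2v/512}$. Adding (8) completes the proof. □

For product distributions, the two estimates together cover all values of $T$.

*Theorem 4.3:* For every $\varepsilon\in(0,1/2]$, there are $C,\kappa>0$ such that, for all $m$, $p$, $k\ge Cm$, and $G\in\mathcal G(k,\mu)$,

1) $\Pr(\|f\|_G<(1-\varepsilon)T)\le2e^{-\kappa(v+\ln k)}$;
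2) $\Pr(\|f\|_G<(1-\varepsilon)(m-v)/\mu)\le e^{-\varepsilon^2(m-v)/2}$.

*Proof:* 1) We may assume $(1-\varepsilon)T>1$, since otherwise the event is empty. Then $I_a(T)=L$ and $v\ge2L(T^2-1)\ge4\varepsilon L$. As $\ln k\le L+v$, it suffices to obtain a bound $2e^{-\kappa'v}$ with $\kappa'>0$ depending only on $\varepsilon$.

If $T^2\ge128/\varepsilon$, Proposition 3.1 gives

$$(1-\varepsilon/2)\sqrt{v/(2L)}\ge(1-\varepsilon)T\ge\sqrt{32/\varepsilon}.$$

So Theorem 4.2 applies with $\varepsilon/2$ in place of $\varepsilon$.

If $T^2<128/\varepsilon$, then $v\le256L/\varepsilon$, and $\ln(2k)\le(1+\varepsilon/4)L$ for large $C$. Put $s:=(1-\varepsilon/2)T\ge1+\varepsilon/2$. By Proposition 3.1, $(1-\varepsilon/2)I_a(s)\ge(1+\varepsilon/2)L$, and the summands of $\mathrm{KL}(f/s,a/s)$ lie in $[0,2/\varepsilon]$. Proposition 4.1 with $r=(1+\varepsilon/2)L$ and (3) give

$$\Pr(\|f\|_G\le s)\le e^{-\varepsilon L/4}+e^{-\varepsilon^3L/16}.$$

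This suffices because $L\ge\varepsilon v/256$.

2) We have $\langle f,a\rangle\le\mu\|f\|_G$ and $E\langle f,a\rangle=\|a\|^2=m-v$. Hoeffding's lemma and Markov's inequality give $\Pr(\langle f,a\rangle<(1-\varepsilon)\|a\|^2)\le e^{-\varepsilon^2\|a\|^2/2}$. □

## V. Construction of Dictionaries

In this section, we build dictionaries attaining $\tau$. The auxiliary results are stated in an arbitrary dimension $q$. Given $\alpha\in\mathbb R^q$ and $\mu>0$, call $u\in\{-1,1\}^q$ *$\alpha$-admissible* if $|\langle\alpha,u\rangle|\le\mu$.

*Lemma 5.1:* Every $z\in[-1,1]^q$ is a convex combination of at most $q+1$ sign vectors $u$ with $|\langle\alpha,u-z\rangle|\le2\|\alpha\|_\infty$. If $z\in\{-1,0,1\}^q$, two such vectors suffice.

*Proof:* Each vertex of $\{y\in[-1,1]^q\mid\langle\alpha,y\rangle=\langle\alpha,z\rangle\}$ has at most one coordinate in $(-1,1)$. Round this coordinate in both directions and apply Carathéodory's theorem. For the second claim, assign signs to the zero coordinates of $z$ one at a time, keeping their $\alpha$-weighted sum at most $\|\alpha\|_\infty$ in absolute value. Use these signs and their opposites. □

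If $\|\alpha\|_1\le\mu$, all sign vectors are admissible, and Lemma 5.3 and Proposition 5.4 below follow from their versions for $\alpha=0$. In their proofs, we therefore consider only two situations. If $\alpha=0$, let $\Pi$ be the identity. If $\|\alpha\|_1>\mu$, let

$$\Pi x:=x-\frac{\langle\alpha,x\rangle}{\|\alpha\|_1}\operatorname{sgn}\alpha.$$

In both situations, $\langle\alpha,\Pi x\rangle=0$.

We need [17, Th. 3.1], taken with its parameter equal to 4 and applied on the range of $\Sigma$.

*Theorem 5.2 (Batson–Spielman–Srivastava):* Let $\Sigma=\sum_lz_lz_l^\top$ be a finite sum with $z_l\in\mathbb R^q$. There are $s_l\ge0$, at most $4q$ of them nonzero, such that $\Sigma\preceq\sum_ls_lz_lz_l^\top\preceq9\Sigma$.

It yields a small dictionary that corrects errors of small Euclidean norm.

*Lemma 5.3:* If $\mu\ge4\|\alpha\|_\infty$, there is a set $U^*$ of at most $6q$ $\alpha$-admissible vectors such that, for all $x\in\mathbb R^q$,

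$$\|x\|_{U^*}\le6\|x\|+2|\langle\alpha,x\rangle|/\mu.\tag{9}$$

*Proof:* We prove the two bounds

$$\|\Pi x\|_{U^*}\le6\|x\|,\qquad\|x-\Pi x\|_{U^*}\le2|\langle\alpha,x\rangle|/\mu.\tag{10}$$

Let $u$ be a uniform sign vector. Since $\|\Pi u\|_\infty\le2$, Lemma 5.1 gives a random admissible $g$ with $E(g\mid u)=\Pi u/2$. By Jensen's inequality, $\Sigma:=Egg^\top$ satisfies $y^\top\Sigma y\ge\|\Pi^\top y\|^2/4$ for all $y$.

Theorem 5.2 gives at most $4q$ admissible vectors $g_l$ and weights $w_l\ge0$ with $\Sigma\preceq\sum w_lg_lg_l^\top\preceq9\Sigma$. Taking traces, we get $\sum w_l\le9$. Thus $\|\Pi^\top y\|\le6\max_l|\langle y,g_l\rangle|$, and

$$\langle y,\Pi x\rangle\le6\|x\|\max_l|\langle y,g_l\rangle|\quad\text{for all }y.$$

The separation theorem gives the first bound in (10). When $\alpha\ne0$, the second is obtained by adding the $q+1$ admissible vectors that Lemma 5.1 provides for $z=\mu\operatorname{sgn}\alpha/(2\|\alpha\|_1)$. □

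Adding random units to $U^*$ gives nearly unit variation on a relative entropy ball.

*Proposition 5.4:* Let $0<\eta\le1/100$, $R\ge\eta^{-7}$, $\|\alpha\|_\infty\le\eta^7\mu$, $\|c\|_\infty\le1-\eta$, and $|\langle\alpha,c\rangle|\le\mu$. Put

$$K:=\{x\mid\|c+x\|_\infty\le1-\eta,\ \ \mathrm{KL}(c+x,c)\le(1-\eta)R,\ \ |\langle\alpha,x\rangle|\le\eta\mu\}.$$

There is a random set $U\supset U^*$ of at most $qe^R$ $\alpha$-admissible vectors such that, for all $\lambda\ge1$ and $x\in\lambda K$,

$$E_U\|c+x\|_U\le(1+25\eta)(2\lambda-1).$$

*Proof:* Draw $u$ from $P_c$, and call it *regular* if $|\langle\alpha,u-c\rangle|\le2\eta\|\alpha\|_1$. For regular $u$, the vector

$$y(u):=(1-2\eta)\big(c+\Pi(u-c)\big)$$

lies in $[-1,1]^q$, and $|\langle\alpha,y(u)\rangle|\le\mu-2\|\alpha\|_\infty$. By Lemma 5.1, we can draw an admissible $g$ with $E(g\mid u)=y(u)$. For other $u$, let $g$ be a fixed element of $U^*$. Take $N:=\lfloor qe^R\rfloor-6q\ge qe^R/2$ independent copies $(u_l,g_l)$, and set $U:=U^*\cup\{g_1,\dots,g_N\}$.

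Fix $x\in K$, and let $z:=c+x$ and $\ell:=dP_z/dP_c$. Under $P_z$, the variable $\ln\ell$ has mean at most $(1-\eta)R$. Its $j$th summand has absolute value at most $|x_j|/\eta$, so its variance is at most $2R/\eta^2$ by (2). Under the same distribution, $\langle\alpha,u-c\rangle$ has mean of absolute value at most $\eta\|\alpha\|_1$ and variance at most $\|\alpha\|^2\le\eta^7\|\alpha\|_1^2$. By Chebyshev's inequality, the event

$$\mathcal E:=\{u\text{ is regular and }\ln\ell(u)\le(1-\eta/2)R\}$$

satisfies $P_z(\mathcal E^c)\le8\eta^3+\eta^5\le\eta^2$.

Let $z'$ be the mean of $P_z$ conditioned on $\mathcal E$. For a unit vector $e$, the variable $\langle e,u-z\rangle$ has mean zero and variance at most one under $P_z$. The Cauchy–Schwarz inequality on $\mathcal E^c$ gives $|\langle e,z'-z\rangle|\le\eta/(1-\eta^2)$. Hence $\|z'-z\|\le2\eta$.

Put $w:=\ell\,1_{\mathcal E}/P_z(\mathcal E)$. Under $P_c$, we have $Ew=1$ and $Ew^2\le2e^{(1-\eta/2)R}$. The average $\hat g:=N^{-1}\sum_lw(u_l)g_l$ satisfies $E\|\hat g\|_U\le1$ and has mean

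$$\bar g=(1-2\eta)\big(c+\Pi(z'-c)\big).$$

Since $qEw^2/N\le4e^{-\eta R/2}\le\eta^2$, we have $E\|\hat g-\bar g\|^2\le\eta^2$ and $E\langle\alpha,\hat g-\bar g\rangle^2\le\eta^2\mu^2$. So (9) gives $E\|\bar g\|_U\le1+8\eta$. Now

$$z=\frac{\bar g}{1-2\eta}+\Pi(z-z')+(x-\Pi x),$$

and (10) yields $E\|z\|_U\le(1+8\eta)/(1-2\eta)+14\eta\le1+25\eta$.

For $x\in\lambda K$, use $c+x=\lambda(c+x/\lambda)-(\lambda-1)c$ and $0\in K$. □

Used directly in $\mathbb R^m$, Proposition 5.4 allows only $R=\ln(k/m)$. To reach $L$, we apply it to many partitions of $X$, each with roughly $\sqrt{1+v}$ cells. Two points share a cell in very few partitions, so the resulting error can be cancelled exactly by $O(m)$ further units with small total weight.

*Theorem 5.5:* For every $\varepsilon\in(0,1/2]$, there is $C$ such that, for all $m$, $p$, $k\ge Cm$, and $\mu\ge C$, some $G\in\mathcal G(k,\mu)$ satisfies $E\|f\|_G\le(1+\varepsilon)\tau$.

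*Proof:* Fix $\eta:=\varepsilon/50$ and put $t:=(1+4\eta)\tau$. The notation $o(\cdot)$ refers to $C\to\infty$ with $\eta$ fixed, uniformly in all other parameters. In particular, $L\to\infty$. It suffices to achieve

$$E\|f\|_G\le(1+25\eta+o(1))t.\tag{11}$$

*Step 1: Independent signs.* Let $y\in\{-1,1\}^q$ have independent coordinates and mean $\bar y$. Suppose that $R\to\infty$ and

$$I_{\bar y}(t)\le(1-\eta)R,\quad\|\alpha\|_\infty=o(\mu),\quad|\langle\alpha,\bar y\rangle|\le t\mu,\quad E|\langle\alpha,y-\bar y\rangle|=o(t\mu).$$

Apply Proposition 5.4 with $c=\bar y/t$ and $x=(y-\bar y)/t$. By convexity, $x\in\lambda K$ for

$$\lambda:=\max\Big\{1,\ \frac{\mathrm{KL}(y/t,c)}{(1-\eta)R},\ \frac{|\langle\alpha,x\rangle|}{\eta\mu}\Big\}.$$

By Proposition 3.1, $\mathrm{KL}(y/t,c)$ has mean at most $(1-\eta)R$ and variance at most $R/\eta$. Thus $E\lambda=1+o(1)$. By Fubini's theorem, some set $U\supset U^*$ of at most $qe^R$ admissible vectors satisfies $E\|y\|_U\le(1+25\eta+o(1))t$.

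If $I_a(t)\le(1-\eta)\ln(k/m)$, this proves (11) with $y=f$, $\alpha=a$, and $R=\ln(k/m)$. Indeed, $\|a\|^2\le t\mu$ and $E|\langle a,\xi\rangle|\le\|a\|=o(t\mu)$.

*Step 2: Partitions.* Assume from now on that $I_a(t)>(1-\eta)\ln(k/m)$, and set $R:=(1-3\eta)L$. By Proposition 3.1,

$$\frac v{2t^2}\le I_a(t)\le\frac L{(1+4\eta)^2}\le(1-2\eta)R.\tag{12}$$

Hence $\ln(k/m)<R$, that is, $1+v<me^{-3\eta L}$. Using also $m-v\le\tau\mu$ and $1<I_a(t)\le v/(2(t^2-1))$, we obtain

$$v=o(m),\qquad m\le t\mu,\qquad t^2\le1+v,\qquad v\le2Lt^2.\tag{13}$$

After changing signs of coordinates, we may assume $a_i\ge0$ for all $i$. Let $D:=\lceil1/\eta\rceil$, and choose a prime $q$ with

$$\sqrt{1+v}\,e^{\eta L}\le q\le2\sqrt{1+v}\,e^{\eta L}.\tag{14}$$

Then $q^D\ge k\ge m$ and $q^2e^R=o(k)$.

Label the points by distinct polynomials $\pi_1,\dots,\pi_m$ of degree less than $D$ over $\mathbb F_q$, taken from $\lceil m/q\rceil$ cosets of the constant polynomials. Each $b\in\mathbb F_q$ partitions the points into $q$ cells, possibly empty, according to the value $\pi_i(b)$. A cell meets each coset at most once, so it has at most $m/q+1$ points.

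Define $H_b:\mathbb R^q\to\mathbb R^m$ by $(H_bu)_i:=u_{\pi_i(b)}$. Its transpose sums over cells. Put $\alpha_b:=H_b^\top a$, so that $H_b$ maps $\alpha_b$-admissible vectors to $a$-admissible ones. The entries of $\alpha_b$ lie in $[0,m/q+1]$. By (13) and (14),

$$\|\alpha_b\|_1\le m\le t\mu,\qquad\|\alpha_b\|_\infty=o(\mu),\qquad\|\alpha_b\|_\infty\sqrt v=o(t\mu).\tag{15}$$

Two of the polynomials agree at fewer than $D$ arguments. Therefore $\sum_bH_bH_b^\top=q\,\mathrm{Id}+M$, where $M$ has zero diagonal and entries in $\{0,\dots,D-1\}$.

Let $\omega:=f-a$ if $v>L^2$, and $\omega:=f-\mathbf 1$ otherwise. In either case,

$$f=(f-\omega-\mathbf 1)-\frac1qM\omega+\frac1q\sum_bH_b(\mathbf 1+H_b^\top\omega).\tag{16}$$

*Step 3: The last term of (16).* Write $\operatorname{Av}$ for the average over $b$. We find sets $U_b$ of at most $qe^R$ $\alpha_b$-admissible vectors, each satisfying (9), with

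$$\operatorname{Av}E\|\mathbf 1+H_b^\top\omega\|_{U_b}\le(1+25\eta+o(1))t.\tag{17}$$

Let $W_b$ be the sum of $\sigma_i^2\sigma_j^2$ over ordered pairs $i\ne j$ lying in one cell of partition $b$. Then $\operatorname{Av}W_b\le Dv^2/q$.

Suppose first that $v\le L^2$. For a fixed $b$, let $y_\beta$ be the product of the labels in cell $\beta$. These products are independent. Since $1-\prod a_i^{2r}\le\sum(1-a_i^{2r})$, their total variance is at most $v$, and $I_{\bar y}(t)\le I_a(t)$. By (12) and (15), Step 1 applies to $y$ and provides $U_b$.

If cell $\beta$ contains $n$ negative labels, the corresponding entry of $\mathbf 1+H_b^\top\omega-y$ has absolute value

$$|1-2n-(-1)^n|\le2n(n-1).$$

As $\Pr(f_i=-1)\le\sigma_i^2/2$, this vector has expected $l_1$-norm at most $W_b/2$. By (9), its expected $U_b$-variation is at most $4W_b$. Since $\operatorname{Av}W_b\le DL^4/q=o(1)$, we obtain (17).

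Suppose now that $v>L^2$, so that $t^2\ge L/2\to\infty$. Put $F:=H_b^\top\xi$, and apply Proposition 5.4 with $c=\mathbf 1/t$, $x=F/t$, and

$$\lambda_b:=\max\Big\{1,\ \frac{\|F\|_\infty}{\eta t},\ \frac{\|F\|}{\sqrt v},\ \frac{|\langle\alpha_b,F\rangle|}{\eta t\mu}\Big\}.$$

We have $\|c+x/\lambda_b\|_\infty\le2\eta$. By (2) and (12),

$$\mathrm{KL}(c+x/\lambda_b,c)\le\frac{v}{2t^2(1-4\eta^2)}\le(1-\eta)R.$$

Thus $x\in\lambda_bK$, and (17) follows from Fubini's theorem once we show that $\operatorname{Av}E\lambda_b=1+o(1)$.

With indices ranging over cell $\beta$, let

$$A_\beta:=\sum_i\xi_i^2,\qquad Z_\beta:=\sum_{i\ne j}\xi_i\xi_j,\qquad Q_\beta:=\sum_{i\ne j}\xi_i^2\xi_j^2.$$

Then $F_\beta^2=A_\beta+Z_\beta$. Also $A_\beta^2\le4A_\beta+Q_\beta$, so $A_\beta\le4+\sqrt{Q_\beta}$. Independence gives

$$E\sum_\beta Q_\beta=W_b,\qquad E\sum_\beta Z_\beta^2=E\Big(\sum_\beta Z_\beta\Big)^2=2W_b,\qquad\operatorname{Var}\|\xi\|^2\le4v.$$

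Consequently, by (13)–(15),

$$\begin{aligned}
\operatorname{Av}E\|F\|_\infty^2&\le4+3\operatorname{Av}\sqrt{W_b}\le4+3v\sqrt{D/q}=o(t^2),\\
\operatorname{Av}E\big|\|F\|^2-v\big|&\le2\sqrt v+v\sqrt{2D/q}=o(v),\\
E|\langle\alpha_b,F\rangle|&\le\|\alpha_b\|_\infty\sqrt v=o(t\mu).
\end{aligned}$$

This proves (17). We include all the sets $H_bU_b$ in $G$, which uses at most $q^2e^R$ units.

*Step 4: The middle term of (16).* Column $j$ of $M$ equals $\sum_{l=1}^{D-1}\chi_{jl}$, where $\chi_{jl}$ is the indicator of $\{i\mid M_{ij}\ge l\}$. We balance these indicators using the partition $b=0$. Since $0\le\langle a,\chi_{jl}\rangle\le\|\alpha_0\|_1$, taking partial sums of $\alpha_0$ gives $\phi_{jl}\in\{0,1\}^q$ with

$$|\langle a,\chi_{jl}-H_0\phi_{jl}\rangle|\le\|\alpha_0\|_\infty=o(\mu).$$

By Lemma 5.1, the vector $\chi_{jl}-H_0\phi_{jl}\in\{-1,0,1\}^m$ is a convex combination of two $a$-admissible vectors. Add these, at most $2Dm$ in all, to $G$. With $\zeta:=q^{-1}\sum_{j,l}\omega_j\phi_{jl}$, we get

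$$\|M\omega/q\|_G\le D\|\omega\|_1/q+\|\zeta\|_{U_0}.$$

Both definitions of $\omega$ give $E\|\omega\|_1\le v$ and $\|E\omega\|_1\le L^2$. Hence $E\langle z,\omega\rangle^2\le\|z\|_\infty^2(v+L^4)$ for all $z\in\mathbb R^m$. By (13) and (14),

$$\frac{Dv}q=o(t),\qquad E\|\zeta\|^2\le\frac{D^2(v+L^4)}q=o(t^2),\qquad E|\langle\alpha_0,\zeta\rangle|\le\frac{Dm\sqrt{v+L^4}}q=o(t\mu).$$

So (9) gives $E\|M\omega/q\|_G=o(t)$.

*Step 5: The first term of (16).* It vanishes if $v\le L^2$. Otherwise it equals $a-\mathbf 1\in[-1,0]^m$, and $|\langle a,a-\mathbf 1\rangle|\le v$. Apply Lemma 5.1 to $(a-\mathbf 1)/(1+2v/\mu)$ and add the resulting $m+1$ admissible vectors to $G$. Since $t\to\infty$ in this case,

$$\|a-\mathbf 1\|_G\le1+2v/\mu\le1+2tv/m=o(t).$$

The dictionary has at most $q^2e^R+2Dm+m+1\le k$ elements for large $C$, all of them $a$-admissible. Steps 3–5 and (16) prove (11). □

## VI. Suitability of Dictionaries

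We can now state the optimal form of (1) and describe what it requires of a dictionary.

*Theorem 6.1 (Main Theorem):* For every $\varepsilon\in(0,1/2]$, there are $C,\kappa>0$, depending only on $\varepsilon$, with the following property. Let $m\ge1$, $p\in[0,1]^m$, $k\ge Cm$, and $\mu\ge C$, and let $\tau$ be given by (6).

1) Every $G\in\mathcal G(k,\mu)$ satisfies
$$\Pr\big(\|f\|_G\ge(1-\varepsilon)\tau\big)\ge1-2e^{-\kappa s},$$
where $s=v+\ln k$ if $\tau=T$, and $s=m-v>\mu$ otherwise.
2) Some $G\in\mathcal G(k,\mu)$ satisfies $E\|f\|_G\le(1+\varepsilon)\tau$.

Consequently, as $k/m\to\infty$ and $\mu\to\infty$, uniformly in $m$ and $p$,

$$\min_{G\in\mathcal G(k,\mu)}E\|f\|_G=(1+o(1))\,\tau.$$

If also $\tau\to\infty$, then

$$\tau=(1+o(1))\max\left\{\frac{m-v}\mu,\ \sqrt{\frac v{2\ln(k/(1+v))}}\right\}.\tag{18}$$

*Proof:* Items 1) and 2) follow from Theorems 4.3 and 5.5. They imply the formula for the minimum because $s\to\infty$. Proposition 3.1 gives (18). □

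By 2) and Markov's inequality, no fixed multiple of $\tau$ larger than $\tau$ can be a lower bound for all these dictionaries with probability tending to one. On the other hand, whenever the probability bound in (1) is positive, its threshold is less than

$$\frac{(m-v)+v}{\mu+\sqrt{2m\ln k}}\le\max\Big\{\frac{m-v}\mu,\ \frac v{\sqrt{2m\ln k}}\Big\}\le\tau.$$

The gap can be polynomial in $m$. Let all $p_i=0.9$, and let $G$ contain the most probable classifier $\mathbf 1$. Then (1) gives at most $1.25$. Theorem 6.1 gives $(0.6+o(1))\sqrt{m/(2\ln(k/m))}$ when $k/m\to\infty$ and $\ln k=o(m)$.

For a stronger bias, let $p_i=1-m^{\gamma-1}$ with $0<\gamma<1$, let $k=\lfloor m^\beta\rfloor$ with $\beta>1$, and let $\mu=m$. Then (1) is trivial, while the optimal variation is

$$(1+o(1))\sqrt{\frac{2m^\gamma}{(\beta-\gamma)\ln m}}.$$

The theorem also identifies the resources needed for a prescribed $l_1$-norm.

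*Corollary 6.2:* Under the assumptions of Theorem 6.1, let $t\ge1$. If

$$k\ge(1+v)\,e^{I_a(t)}\qquad\text{and}\qquad\mu\ge(m-v)/t,$$

then some $G\in\mathcal G(k,\mu)$ satisfies $E\|f\|_G\le(1+\varepsilon)t$. If either inequality fails, every $G\in\mathcal G(k,\mu)$ satisfies $\|f\|_G\ge(1-\varepsilon)t$ with probability at least $1-2e^{-\kappa s}$.

*Proof:* Together, the two inequalities are equivalent to $\tau\le t$. □

In particular, dictionaries of polynomial size can achieve bounded expected variation exactly when $v=O(\ln m)$.

## VII. Conclusion

We determined the asymptotically smallest variation that a dictionary of given size and mean correlation can achieve for independent labels with arbitrary probabilities. The answer covers both bounded and growing variations, and dictionary sizes from a large multiple of $m$ to exponential. High correlation with typical tasks is not enough for exact computation with a small $l_1$-norm. The uncertainty left in the labels has its own cost, given by $T$.

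## VIII. Discussion

Replacing exact computation by classification with unit margin does not reduce this cost when it is large. If $k/m\to\infty$, $v/L\to\infty$, and $\mu$ is unrestricted, Theorems 4.2 and 5.5 give the same optimum $(1+o(1))\sqrt{v/(2L)}$ for both problems.

Extension to dependent labels was proposed in [1]. Theorem 4.2 provides a lower bound for any joint distribution. For example, a stationary two-state Markov chain that changes label with probability $\phi$ has $V(f)\ge4\phi(1-\phi)m$. We do not claim that the resulting bound is attained for each dependent distribution.

Our optimum is taken over all binary-valued dictionaries, and a particular family, such as perceptrons, may require larger weights. We have not determined the leading constant when $k/m$ or $\mu$ stays bounded. The sets $U_b$ are obtained by random selection, so a fully explicit construction also remains open.
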